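# From One Constraint to All of Them: The Asymptotic Memory–Accuracy Tradeoff for One-pass Least Squares with Known Gaussian Design

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constrained Stochastic Gradient Descent (CSGD) enforces one normal equation of the least squares problem, and Recursive Least Squares enforces all of them. We determine how accurate a one-pass algorithm can be with a memory budget between these extremes. The data are $T=nd$ points from a $d$-dimensional linear model with a known Gaussian input distribution, unit Gaussian noise and a Gaussian coefficient of unit signal power. Both $d$ and $n$ tend to infinity, at any relative speed. With $b\cdot\frac{d^2}{4}\log_2 n$ bits, the smallest expected gap to the minimum empirical loss is $(1-b+b\ln b+o(1))\frac{\ln n}{2n^2}$ for $0<b\le1$, and $n^{-1-b+o(1)}$ for $b\ge1$. The lower bounds hold for all randomized algorithms with unlimited computation. They are matched by a form of constrained SGD that stores rounded rows of the normal equations and, when $b<1$, releases rows as the stream grows.

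**Categories and Subject Descriptors:** G.1.6 [Optimization]: Least squares methods; F.2.3 [Analysis of Algorithms and Problem Complexity]: Tradeoffs between complexity measures

**General Terms:** Algorithms, Theory

**Keywords:** Streaming least squares, memory lower bounds, normal equations

## 1. INTRODUCTION

A one-pass least squares algorithm reads pairs $(x_t,y_t)\in\mathbb R^d\times\mathbb R$ once each and tries to return

$$w^*=\arg\min_v F(v),\qquad F(v)=\frac1{2T}\sum_{t=1}^T(y_t-v^\top x_t)^2. \tag{1}$$

We measure its output $\hat w$ by the gap $\Delta=F(\hat w)-F(w^*)$.

Recursive Least Squares (RLS) solves (1) by storing a $d\times d$ matrix. Stochastic Gradient Descent (SGD) and its variants store a few vectors and reach the statistical rate of $w^*$ [1, 3, 9, 16], but leave a positive gap. Mu, Ding, Zhou and Tao [13] noticed that one normal equation is cheap to maintain: with an intercept, $w^*$ fits the mean of the data exactly. Their CSGD algorithm imposes this equation on SGD, and they argue that it then minimizes the empirical loss as well as RLS. Each further equation costs another row of the Gram matrix. This raises two questions. How much accuracy do further equations buy? Could the same memory be spent better?

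Known memory lower bounds do not settle these questions. Dagan, Kur and Shamir [6] prove that $\Omega(d^2)$ bits are needed on worst-case streams. For nearly noiseless Gaussian data, Sharan, Sidford and Valiant [17] show that $d^2/4$ bits force $\Omega(d\log\log(1/\epsilon))$ samples for error $\epsilon$. For noiseless data, [15] obtains $\Omega(d\log(1/\epsilon))$ samples with $O(d^2)$ bits. Jenkinson Alvarez [12] shows that compressing a ridge regression state once to $B$ bits gives a one-update error proportional to $2^{-4B/(d(d+1))}$. The budgets studied here are larger than any constant multiple of $d^2$, and their cost comes from compressing after every point.

In this paper we answer both questions in the following model. Let $T=nd$ with $n$ an integer, and let

$$x_t=(1,\tilde x_t),\quad \tilde x_t\sim N(0,I_{d-1}),\quad y_t=w^\top x_t+\xi_t,\quad \xi_t\sim N(0,1),\quad w\sim N(0,I_d/d), \tag{2}$$

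where $w$ and all the $\tilde x_t,\xi_t$ are independent. An *$S$-bit algorithm* has a state $M_t$ with at most $2^S$ values. It starts from a fixed state, updates $M_t=\phi_t(M_{t-1},x_t,y_t)$ and returns $\hat w=\psi(M_T)$. The maps are arbitrary measurable functions. They may depend on $d$, $T$ and an independent random seed that is not charged to memory. Let $\Delta^*(S)$ be the infimum of $\mathbb E\Delta$ over these algorithms, and put

$$S_0=\frac{d^2}{4}\log_2n,\qquad \gamma(b)=\int_b^1\Big(1-\frac b\alpha\Big)d\alpha=1-b+b\ln b.$$

**THEOREM 1.1.** (Memory–accuracy tradeoff) *In model (2), let $d\to\infty$, $n\to\infty$ and $S/S_0\to b\in(0,\infty)$.*

*(a) If $b\le1$, then $\Delta^*(S)=(\gamma(b)+o(1))\dfrac{\ln n}{2n^2}$.*

*(b) If $b\ge1$, then $\Delta^*(S)=n^{-1-b+o(1)}$.*

In this model and limit, the theorem has three consequences.

- Any implementation of CSGD with $O(d)$ numbers of $O(\log T)$ bits has expected gap at least $(1-o(1))\ln n/(2n^2)$. Indeed, its memory is $o(S_0)$, and $\gamma(b)\to1$ as $b\to0$.
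- There is a transition at $S_0$ bits. Below it, memory changes only the leading constant of the gap. Above it, memory changes the exponent.
- Storing normal equations is an asymptotically optimal use of memory for every $b$, in the constant below $S_0$ and in the exponent above it.

Non-centered Gaussian inputs with a known mean and nonsingular covariance reduce to (2) by whitening. This leaves $\Delta$ unchanged, and the prior is then placed on the whitened coefficient. Our results concern the objective (1), and we do not use the regret bound of [13].

**Notations.** We write $L=\ln n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Entropy $\mathsf H$, differential entropy $\mathsf h$ and mutual information $\mathsf I$ are in nats. We put $\operatorname{mmse}(X|Y)=\mathbb E\|X-\mathbb E[X|Y]\|^2$, with the Frobenius norm for matrices. Constants $c,C$ are absolute. Terms $O(\cdot)$ and $o(\cdot)$ may depend on parameters declared fixed, but never on the algorithm in a lower bound. A quantity is *negligible* if it is $O(T^{-p})$ for every fixed $p$. An example is $n^{-c\sqrt d}$.

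Let $G_t=\sum_{i\le t}x_ix_i^\top$ and $s_t=\sum_{i\le t}x_i\xi_i$. Then

$$w^*-w=G_T^{-1}s_T,\qquad \Delta=\frac1{2T}(\hat w-w^*)^\top G_T(\hat w-w^*). \tag{3}$$

Given the inputs, $w^*-w\sim N(0,G_T^{-1})$. We also use the standard covariance bound [18, Remark 5.40]. For i.i.d. vectors $z_i\in\mathbb R^d$ whose sub-Gaussian norm is at most an absolute constant, any $t'\le t$ and any $C\sqrt{td}\le a\le t$,

$$\Pr\Big(\Big\|\sum_{i\le t'}(z_iz_i^\top-\mathbb Ez_iz_i^\top)\Big\|>a\Big)\le2e^{-ca^2/t}. \tag{4}$$

## 2. SGD WITH RELEASED CONSTRAINTS

We first give the algorithm that attains Theorem 1.1. It runs SGD, tracks the violation of selected normal equations, and corrects the iterate once at the end.

### 2.1 The algorithm

Cut the stream into $n$ batches of $d$ points. Let $H_j$ and $p_j$ be the averages of $x_tx_t^\top$ and $x_ty_t$ over batch $j$, and let $D_j=\sum_{i\le j}(H_i-I)$. The SGD iterates are

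$$v_0=0,\qquad v_j=v_{j-1}+\frac1j(p_j-H_jv_{j-1}).$$

The residual of the normal equations, $g_j=\sum_{i\le j}(p_i-H_iv_j)$, satisfies

$$g_j-g_{j-1}=(p_j-H_jv_{j-1})-(jI+D_j)(v_j-v_{j-1})=-D_j(v_j-v_{j-1}). \tag{5}$$

We replace $D_j$ by a stored matrix $\hat D_j$, in the spirit of Hessian-based gradient tracking [10], and compute

$$\hat g_0=0,\qquad \hat g_j=\hat g_{j-1}-\hat D_j(v_j-v_{j-1}),\qquad \hat w=v_n+(nI+\hat D_n)^{-1}\hat g_n. \tag{6}$$

The parameters are a fixed integer $J\ge2$, a precision $\delta$ with $1/\delta$ an integer, and at most $J$ stages. Stage $i$ consists of the batches $n_{i-1}<j\le n_i$, where $n_0=0$, and it stores $k_i$ rows.

Let $q$ round each coordinate toward zero to a multiple of $\delta$ and clip it to $[-1/\delta,1/\delta]$. Thus $q$ is odd, $q(1)=1$, $|q(z)|\le|z|$ and $|q(z)-z|\le\delta(1+z^2)$. Each batch is cut into $J$ pieces of at most $\lceil d/J\rceil$ points. The *increment* of a piece in stage $i$ is formed in three steps.

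1. Compute $\frac1d\sum_t\big(q(x_t)q(x_t)^\top-\mathbb E\,q(x_t)q(x_t)^\top\big)$ over the piece.
2. Set to zero every entry whose two indices both exceed $k_i$.
3. Round the entries on and above the diagonal, independently and without bias, to adjacent multiples of $\delta/\sqrt d$. Copy them below the diagonal.

Put $K=L^{1/4}+L^{1/2}d^{-1/4}$. Then $K\to\infty$, $K^2=o(L)$ and $K^2d\ge L\sqrt d$.

**Algorithm 1** SGD with Released Constraints

```
Initialize v = 0 and ĝ = 0.
for each stage i do
    D̂ ← 0
    for j = n_{i-1}+1, ..., n_i do
        u ← 0
        for each piece of batch j do
            For each point, buffer q(x_t) and add x_t (y_t − vᵀx_t)/(jd) to u.
            Add the increment of the piece to D̂ and empty the buffer.
            if ‖D̂‖ > K √n_i then return 0
        end for
        v ← v + u;  ĝ ← ĝ − D̂u
    end for
end for
return v + (nI + D̂)⁻¹ ĝ
```

### 2.2 Normal equation constraints

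Write $e_j=v_j-w$ and $E_j=D_j-\hat D_j$, with $E_0=0$.

**THEOREM 2.1.** (Constraint identity) *For any matrices $\hat D_j$ with $nI+\hat D_n$ invertible, the output (6) satisfies*

$$(nI+\hat D_n)(w^*-\hat w)=\sum_{j=1}^n(E_j-E_{j-1})e_{j-1}-E_n(w^*-w). \tag{7}$$

*If the first $k$ rows of every $\hat D_j$ equal those of $D_j$, then $\hat w$ satisfies the first $k$ normal equations exactly.*

PROOF. We have $-n\nabla F(\hat w)=g_n-(nI+D_n)(\hat w-v_n)=g_n-\hat g_n-E_n(\hat w-v_n)$. By (5) and (6), $g_n-\hat g_n=-\sum_jE_j(e_j-e_{j-1})$. Summation by parts gives

$$-n\nabla F(\hat w)=\sum_j(E_j-E_{j-1})e_{j-1}-E_n(\hat w-w),$$

which proves the second claim. The left side equals $(nI+D_n)(w^*-\hat w)$. Subtracting $E_n(w^*-\hat w)$ from both sides gives (7). □

For $k=1$, the stored row encodes the running mean, and the equation is the regression line constraint of [13]. Algorithm 1 gives up exactness by rounding the rows and clearing them between stages. Identity (7) measures the cost.

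### 2.3 Gap and memory bounds

Let $e^{>k}$ denote the last $d-k$ coordinates of a vector $e$.

**LEMMA 2.2.** (SGD error) *We have $\mathbb E\|e_j\|^2\le C/(j+1)$. For $j\ge1$, $\mathbb E\|e_j^{>k}\|^2\le(1-k/d)/j+Cj^{-5/4}$.*

PROOF. The vector $\zeta_j=p_j-H_jw$ has covariance $I/d$, and $\mathbb E(H_j-I)^2\preceq\frac{d+1}dI\preceq2I$. The three terms in

$$je_j=(j-1)e_{j-1}+\zeta_j-(H_j-I)e_{j-1}$$

are orthogonal in $L^2$. Hence $a_j=j^2\mathbb E\|e_j\|^2$ satisfies $a_1\le3$ and $a_j\le(1+2/(j-1)^2)a_{j-1}+1$. This gives $a_j\le Cj$.

Next, $je_j=\sum_{i\le j}\zeta_i-\sum_{i\le j}(H_i-I)e_{i-1}$. The second sum is a martingale with second moment at most $C(1+\ln j)$. The last $d-k$ coordinates of the first sum have second moment $j(1-k/d)$. The triangle inequality in $L^2$ completes the proof. □

**THEOREM 2.3.** (Upper bound) *Both upper bounds in Theorem 1.1 hold.*

PROOF. We use two parameter settings.

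- (a) For $b\le1$, fix $0<b'<b$. Take $\delta=1/J$ and $n_i=\lfloor n^{i/J}\rfloor$ for $1\le i\le J$. Let $k_i\le d$ be the largest integer with $1-(1-k_i/d)^2\le b'J/i$.
- (b) For $b>1$, fix $1<b'<b$. Take one stage, $k_1=d$ and $1/\delta=\lceil n^{(b'-1)/2}\rceil$.

At $b=1$, the upper bound in Theorem 1.1(b) follows from that in (a). Below, random variables refer to the run with exact vectors and no early return.

*Step 1: a good event.* Let $\mathcal A$ be the event that the norm test never fires, $\|D_n\|\le K\sqrt n$, every $\|H_j\|\le L$, and all data coordinates are at most $T$ in absolute value. We show that $\Pr(\mathcal A^c)$ is negligible.

Consider the end of any piece in stage $i$. Zeroing a principal submatrix at most doubles the operator norm. Apply (4) to the vectors $q(x_t)$, with $t=n_id$ and $a=dK\sqrt{n_i}/4$. It shows that the unrounded part of $\hat D$ has norm at most $K\sqrt{n_i}/2$, except with probability $2e^{-cK^2d}$.

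Given the data, the rounding errors are independent and centered. Their quadratic form at a unit vector is a sum of terms whose squared ranges total at most $2Jn_i/d$. Hoeffding's inequality and a $1/4$-net bound the norm of the rounding part by $K\sqrt{n_i}/2$, except with probability $2\cdot9^de^{-cK^2d/J}$. The union over all $Jn$ pieces is negligible.

The conditions on $D_n$ and $H_j$ also follow from (4), with $t=a=\lfloor Ld/2\rfloor$ for $H_j$. The condition on the data follows from moment bounds.

*Step 2: memory.* In stage $i$, the matrix $\hat D$ has $P\le\frac{d^2}2\big(1-(1-k_i/d)^2\big)+d$ free entries. In units of $\delta/\sqrt d$, they form an integer vector of $\ell_1$ norm at most $\varrho=d^2K\sqrt{n_i}/\delta$. There are at most $(4e\varrho/P)^P$ such vectors. So $\hat D$ can be stored in

$$P\log_2(\sqrt{n_i}/\delta)+O(d^2\log K)\le(b'+o(1))S_0$$

bits in either setting. The buffer takes at most $\lceil d/J\rceil d\log_2(3/\delta^2)\le(4b/J+o(1))S_0$ bits.

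On $\mathcal A$, we have $\|I-H_j/j\|\le\max(1,L/j)$. Any product of consecutive such matrices therefore has norm at most $e^L=n$. All stored vectors, the output, and the amplification of any arithmetic error are thus bounded by $T^C$. Fixed-point vectors with $O(\log T)$ bits per coordinate change the output by at most $T^{-b-2}$, and they take $o(S_0)$ bits. For $J$ large, the total memory is eventually below $S$.

On overflow, including overflow of the output, we return zero. The output is then always bounded by $T^C$. By Cauchy–Schwarz, $\mathcal A^c$ contributes negligibly to $\mathbb E\Delta$.

*Step 3: the gap.* Let $R_j$ be $H_j-I$ minus the increments of batch $j$. Then $E_j-E_{j-1}=R_j$, except for an additional term $\hat D_{j-1}$ after each reset. By (3) and (7), on $\mathcal A$,

$$\Delta\le\frac{1+o(1)}{2n^2}\Big\|\sum_jR_je_{j-1}+\sum_{i:\,0<n_i<n}\hat D_{n_i}e_{n_i}-E_n(w^*-w)\Big\|^2. \tag{8}$$

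The matrix $R_j$ is centered and independent of $w$ and of the past. Its law is invariant under a sign change of any coordinate other than the first, so $\mathbb ER_j^2$ is diagonal. A stored entry of $R_j$ has variance at most $CJ\delta^2/d$. An unstored entry has variance $1/d$ off the diagonal and at most $2/d$ on it. Hence, in stage $i$,

$$\mathbb E\|R_je_{j-1}\|^2\le\frac{d-k_i+1}{d}\,\mathbb E\|e_{j-1}^{>k_i}\|^2+CJ\delta^2\,\mathbb E\|e_{j-1}\|^2.$$

The first sum in (8) is a martingale. In setting (a), each stage has $\sum_j1/j=L/J+O(1)$. Lemma 2.2 bounds the second moment of the martingale by

$$\frac LJ\sum_{i=1}^J\Big(1-\frac{b'J}i\Big)_++\frac{CL}J+o(L)\le\Big(\gamma(b')+\frac{C+1}J+o(1)\Big)L.$$

In setting (b), its second moment is $O(\delta^2L)$.

The second sum in (8) is empty in setting (b). In setting (a), its second moment on $\mathcal A$ is at most $CJ^2K^2=o(L)$.

For the last term, condition on the inputs and the seed. Its second moment on $\mathcal A$ is at most $\frac2T\mathbb E\|E_n\|_F^2$. The matrix $E_n$ is a sum of $n$ independent centered matrices: $R_j$ for batches in the last stage, and $H_j-I$ for earlier batches. This bound is therefore $O(1)$ in setting (a) and $O(\delta^2)$ in setting (b).

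Substitute these estimates in (8) and take the limit in $d,n$. Then let $J\to\infty$ and $b'\to b$. □

With a single stage, the same calculation gives the coefficient $1-b$. The extra term $b\ln b$ comes from releasing constraints. Early in the stream the counters are short, so more rows fit in memory.

## 3. A ONE-STEP INFORMATION INEQUALITY

The lower bounds need a sharp limit on how much of a sum a small memory can retain. We use the information cost that Braverman, Garg and Woodruff [4] introduced for the coin problem. Wu, Wang and Deng [19] bound the retained variance of a Gaussian sum by an entropy argument. Their leading constant is twice the one below, and the curve $\gamma$ requires the smaller constant. We also need a version that tolerates side information.

A *chain* consists of independent random objects $Q_0,B_1,\dots,B_r$ and states $Q_j=f_j(Q_{j-1},B_j)$. We call the $B_j$ blocks. Suppose that $X_j\sim N(0,I_N)$ is a function of $B_j$, and put $\Sigma_j=X_1+\dots+X_j$.

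**THEOREM 3.1.** (Retained variance) *Let $\ln r\ge4$ and $\bar C=\frac1r\sum_{i\le r}\sum_{j<i}\mathsf I(Q_i;X_j|Q_{j-1})$. Then*

$$\frac1r\operatorname{mmse}(\Sigma_r|Q_r)\ge N-\frac{2(\bar C+N)}{\ln r-2}.$$

PROOF. Let $Z_j=\mathbb E[\Sigma_j|Q_j]$ and $V_j=\mathbb E\|Z_j\|^2$, with $Z_0=0$. For $j\le i$, the variables $\Sigma_j$ and $Q_i$ are independent given $Q_j$. Hence $\mathbb E\langle Z_i,Z_j\rangle=\mathbb E\langle Z_i,\Sigma_j\rangle$. Also $Z_j=\mathbb E[Z_{j-1}+X_j|Q_j]$, so $V_j\le V_{j-1}+N$.

Fix $i$. Put $W_\ell=\mathbb E\|Z_i-Z_{i-\ell}\|^2$ and $j=i-\ell+1$. Expanding the squares gives

$$2\,\mathbb E\langle Z_i,X_j\rangle=V_j-V_{j-1}+W_\ell-W_{\ell-1}.$$

Define $\theta_1=1/2$ and $\theta_{\ell+1}=\theta_\ell-\theta_\ell^2$, and consider

$$\varphi_\ell=\theta_\ell\langle Z_i-Z_{j-1},X_j\rangle-\tfrac12\theta_\ell^2\|Z_i-Z_{j-1}\|^2.$$

Since $\mathbb E\langle Z_{j-1},X_j\rangle=0$,

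$$2\,\mathbb E\varphi_\ell=\theta_\ell(V_j-V_{j-1})+\theta_{\ell+1}W_\ell-\theta_\ell W_{\ell-1}. \tag{9}$$

Given $Q_{j-1}$, the variable $e^{\varphi_\ell}$ has mean one under the product of the conditional laws of $Q_i$ and $X_j$. The Donsker–Varadhan inequality therefore gives $\mathbb E\varphi_\ell\le\mathsf I(Q_i;X_j|Q_{j-1})$. For $\ell=1$ we use instead $\mathbb E\varphi_1\le\frac12\mathbb E\|X_i\|^2=N/2$.

Sum (9) over $\ell\le i$. The $W$ terms telescope to a nonnegative number, because $W_0=0$. Summing over $i$ then yields

$$\sum_{\ell=1}^r\theta_\ell V_{r-\ell+1}\le r(2\bar C+N).$$

We have $1/\theta_{\ell+1}\ge1/\theta_\ell+1$, so $\theta_\ell\le1/(\ell+1)$. Also $\sum_\ell\theta_\ell^2\le1/2$, and $-\ln(1-\theta)\le\theta+\theta^2$ on $[0,1/2]$. Thus $\sum_{\ell\le r}\theta_\ell\ge\ln(\theta_1/\theta_{r+1})-\frac12\ge\ln r-2$.

Using $V_{r-\ell+1}\ge V_r-(\ell-1)N$, we obtain $V_r(\ln r-2)\le2r(\bar C+N)$. Finally, $\operatorname{mmse}(\Sigma_r|Q_r)=rN-V_r$. □

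The next corollary converts information cost into memory. Part (b) replaces side information by a weak Gaussian observation, a device related to pinning and stochastic localization [8]. The point here is that this observation can be accumulated along the stream at a small information cost.

**COROLLARY 3.2.** (Memory form) *Let $\ln r\ge4$, and suppose that $Q_j=(Q_0,O_j)$, where $O_j$ takes at most $e^\mu$ values.*

*(a) Let $\bar h$ be the average of $h_j=\mathsf H(O_j|Q_{j-1})$. Then*

$$\frac1r\operatorname{mmse}(\Sigma_r|Q_r)\ge N-\frac{2(\mu-\bar h+N)}{\ln r-2}.$$

*(b) If $\kappa>0$ and $\mathsf I(U;Q_0,B_1,\dots,B_r)\le\kappa$, then*

$$\frac1r\operatorname{mmse}(\Sigma_r|Q_r,U)\ge N-\frac{2(\mu+N)}{\ln r-2}-4\sqrt{\kappa N}.$$

PROOF. (a) The Markov property gives $\mathsf I(Q_i;X_j|Q_{j-1})\le\mathsf H(O_i|Q_{j-1})-\mathsf H(O_i|Q_j)$. The sum over $j<i$ is at most $\mu-h_i$. Apply Theorem 3.1.

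(b) Let $\nu_j\sim N(0,I_N)$ be independent of each other and of everything else. Put $Y_j=\sqrt\lambda\,\Sigma_j+\sum_{l\le j}\nu_l$. The states $Q'_j=(Q_j,Y_j)$ form a chain with blocks $(B_j,\nu_j)$. With $\ell=i-j+1$,

$$\begin{aligned}\mathsf I(Q_i';X_j|Q'_{j-1})&=\mathsf I(Y_i-Y_{j-1};X_j)+\mathsf I(O_i;X_j|Q'_{j-1},Y_i)\\&\le\frac{\lambda N}{2\ell}+\mathsf H(O_i|Q'_{j-1},Y_i)-\mathsf H(O_i|Q'_j,Y_i).\end{aligned}$$

The first term is bounded by the Gaussian channel formula. For the second, $(O_i,Y_i)$ is independent of $(Q'_{j-1},X_j)$ given $Q_j'$. The new chain therefore has $\bar C\le\mu+\frac{\lambda N}2\ln r$, and Theorem 3.1 gives

$$\frac1r\operatorname{mmse}(\Sigma_r|Q_r,Y_r)\ge N-\frac{2(\mu+N)}{\ln r-2}-2\lambda N. \tag{10}$$

The I-MMSE formula [11] states that $\mathsf I(\Xi;\sqrt{\lambda_0}\,\Xi+\nu)=\frac12\int_0^{\lambda_0}\operatorname{mmse}(\Xi|\sqrt\lambda\,\Xi+\nu)\,d\lambda$ for a square-integrable vector $\Xi$ and an independent standard Gaussian $\nu$. Apply it to $\Xi=\Sigma_r/\sqrt r$, first given $Q_r$ and then given $(Q_r,U)$. Subtracting and using the chain rule gives

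$$\frac1r\int_0^{\lambda_0}\big[\operatorname{mmse}(\Sigma_r|Q_r,Y_r)-\operatorname{mmse}(\Sigma_r|Q_r,U,Y_r)\big]d\lambda=2\,\mathsf I(U;Y_r|Q_r)\big|_{\lambda=\lambda_0}\le2\kappa.$$

So for some $\lambda\le\lambda_0$, the left side of (10) is at most $\frac1r\operatorname{mmse}(\Sigma_r|Q_r,U)+2\kappa/\lambda_0$. Take $\lambda_0=\sqrt{\kappa/N}$. □

**LEMMA 3.3.** (Losses add up) *In any chain, let $\Gamma_j$ be a square-integrable vector function of $B_j$. Then*

$$\operatorname{mmse}\Big(\sum_j\Gamma_j\,\Big|\,Q_r\Big)\ge\sum_j\operatorname{mmse}(\Gamma_j|Q_{j-1},Q_j).$$

PROOF. Let $P_j=\sum_{l\le j}\Gamma_l$ and $\hat P_j=\mathbb E[P_j|Q_j]$. Write

$$P_j-\hat P_j=(P_{j-1}-\hat P_{j-1})+(\Gamma_j+\hat P_{j-1}-\hat P_j).$$

The second term is a function of $(Q_{j-1},B_j)$, and the first has mean zero given this pair. So the terms are orthogonal. The second has mean square at least $\operatorname{mmse}(\Gamma_j|Q_{j-1},Q_j)$. Sum over $j$. □

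To apply these results to Gram matrices, we extract an exactly Gaussian vector from each block. From now on, $N=\binom{d-1}2$.

**LEMMA 3.4.** (Gram blocks) *For a block of $m\ge2d$ points, let $\Gamma\in\mathbb R^N$ list the entries of $\sum_t\tilde x_t\tilde x_t^\top$ below the diagonal. There is a function $X\sim N(0,I_N)$ of the block with $\mathbb E\|\Gamma-\sqrt mX\|^2\le2dN$. Moreover, for every random variable $Y$,*

$$\operatorname{mmse}(\Gamma|Y)\ge\tfrac12mN\,e^{-2\mathsf I(\Gamma;Y)/N}. \tag{11}$$

PROOF. By Bartlett's decomposition [14, Theorem 3.2.14], the lower Cholesky factor $\Psi$ of this matrix has independent entries, with $\Psi_{aa}^2\sim\chi^2_{m-a+1}$ and $\Psi_{a'a}\sim N(0,1)$ for $a'>a$. Let $X$ list the latter entries. Since

$$\Gamma_{a'a}=\Psi_{a'a}\Psi_{aa}+\sum_{l<a}\Psi_{a'l}\Psi_{al},$$

we have $\mathbb E(\Gamma_{a'a}-\sqrt m\,\Psi_{a'a})^2\le\mathbb E(\Psi_{aa}^2-m)^2/m+a-1\le2d$.

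Given the diagonal and the earlier columns of $\Psi$, column $a$ of $\Gamma$ has independent Gaussian entries of variance $\Psi_{aa}^2$. Also $\mathbb E\ln\Psi_{aa}^2\ge-\ln\mathbb E\Psi_{aa}^{-2}\ge\ln(m/2)$. Thus $\mathsf h(\Gamma)\ge\frac N2\ln(\pi em)$. Now (11) follows from the maximum entropy bound $\operatorname{mmse}(\Gamma|Y)\ge\frac N{2\pi e}e^{2\mathsf h(\Gamma|Y)/N}$ [5]. □

## 4. LOWER BOUND ANALYSIS

Our bounds are uniform over deterministic algorithms, so we may fix the seed. Put $\mu=S\ln2$, so that $2\mu/N=(b+o(1))L$. A block consists of consecutive pairs $(x_t,\xi_t)$. Blocks are independent of $w$, and the pairs $(w,M_t)$ at block boundaries form a chain.

Fix $\epsilon\in(0,1/3)$ and let $m=\lceil2d/\epsilon^2\rceil$. For $r$ blocks of length $m$, take $\Gamma_j$ and $X_j$ from Lemma 3.4. The differences $\Gamma_j-\sqrt mX_j$ are independent and centered, so their sum has second moment at most $\epsilon^2mrN$. The square root of $\operatorname{mmse}(\cdot|Y)$ is a seminorm. Hence, for every $Y$,

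$$\operatorname{mmse}\Big(\sum_j\Gamma_j\,\Big|\,Y\Big)\ge m\operatorname{mmse}(\Sigma_r|Y)-2\epsilon mrN. \tag{12}$$

### 4.1 Below the threshold

Let $0<b<1$, and define $\Lambda=\operatorname{mmse}(s_T|w,M_T)$. Since $s_T$ is the score of the data, $\Lambda$ is the average trace of the Fisher information lost by keeping only $M_T$. This loss is classical in the study of second-order efficiency [7], and conditional scores are a standard tool under communication constraints [2].

**LEMMA 4.1.** (Gap and lost information) $T\sqrt{2\,\mathbb E\Delta}\ge(1-o(1))\sqrt\Lambda-O(d)$.

PROOF. Estimate $s_T$ by the projection of $T(\hat w-w)$ onto the ball of radius $T^2$. Consider the event that $\|G_T-TI\|\le Tn^{-1/4}$ and $\|s_T\|\le T^2$. By (4) and Gaussian tails, its complement has negligible probability, and so contributes negligibly to the mean square error. On the event, (3) bounds the error by

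$$\|(G_T-TI)(w^*-w)\|+T\|w^*-\hat w\|.$$

Conditioning on the inputs shows that the first term has second moment at most $\frac2T\mathbb E\|G_T-TI\|_F^2\le4d^2$ on this event. The second term is at most $(1+o(1))T\sqrt{2\Delta}$. □

The next lemma is the main step. The algorithm does not know $w$, so it must retain the score throughout the posterior range of $w$. This forces it to retain the slope of the score, which is the Gram matrix.

**LEMMA 4.2.** (Loss in one epoch) *Uniformly over $t'=t+rm\le T$ with $r\ge n^{b/2}$,*

$$\operatorname{mmse}(s_{t'}-s_t|w,M_t,M_{t'})\ge d^2\,\frac{t'-t}{t'}\Big(1-\frac{bL}{\ln r}-4\epsilon-o(1)\Big).$$

PROOF. Let $\mathcal D=(x_i,y_i)_{i\le t'}$. Given $\mathcal D$, the vector $w$ is Gaussian with covariance $A^{-1}$, where $A=dI+G_{t'}$. By (4), the event $\mathcal B=\{\|A\|\le(1+\epsilon)t'\}$ has probability $1-o(1)$. Put $\tau=1/((1+2\epsilon)t')$. On $\mathcal B$, we have $I-\tau A\succeq\frac\epsilon3I$.

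Enlarge the probability space by a vector $z\sim N(0,I_d)$, independent of $\mathcal D$ and coupled to $w$ as follows. On $\mathcal B$, write $w=u+\sqrt\tau z$, where, given $\mathcal D$, the vector $u$ is Gaussian with covariance $A^{-1}-\tau I$ and is independent of $z$. Off $\mathcal B$, let $z$ be independent of $w$ given $\mathcal D$. For $U=(z,1_{\mathcal B})$,

$$\mathsf I(U;w,\mathcal D)\le\ln2-\tfrac12\mathbb E\big[1_{\mathcal B}\ln\det(I-\tau A)\big]\le\ln2+\tfrac d2\ln\tfrac3\epsilon=:\kappa.$$

In particular, $\kappa=o(N)$.

We have $s_{t'}-s_t=\beta-G'w$, where $\beta=\sum_{t<i\le t'}x_iy_i$ and $G'=G_{t'}-G_t$ are functions of $\mathcal D$. Let $f(w,M_t,M_{t'})$ be the conditional mean of $s_{t'}-s_t$. On $\mathcal B$, define

$$\hat G=-\tau^{-1/2}\,\mathbb E_{z'\sim N(0,I_d)}\big[f(u+\sqrt\tau z',M_t,M_{t'})\,z'^\top\big].$$

Off $\mathcal B$, put $\hat G=(t'-t)I$. Then $\hat G$ is a function of $(w,M_t,M_{t'},U)$.

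On $\mathcal B$, the coordinates of $z$ are orthonormal given $(\mathcal D,u)$. Bessel's inequality gives

$$\mathbb E\big[\|\beta-G'w-f(w,M_t,M_{t'})\|^2\,\big|\,\mathcal D,u\big]\ge\tau\|G'-\hat G\|_F^2.$$

Each entry of $G'-(t'-t)I$ has fourth moment $O((t'-t)^2)$. By Cauchy–Schwarz, $\mathbb E[1_{\mathcal B^c}\|G'-\hat G\|_F^2]=o((t'-t)d^2)$. Therefore

$$\operatorname{mmse}(s_{t'}-s_t|w,M_t,M_{t'})\ge\tau\operatorname{mmse}(G'|w,M_t,M_{t'},U)-o\big(\tau(t'-t)d^2\big). \tag{13}$$

Apply Corollary 3.2(b) with $Q_0=(w,M_t)$ and $O_j=M_{t+jm}$. Its hypothesis holds because $Q_0$ and the blocks are functions of $(w,\mathcal D)$. Every coordinate of $\sum_j\Gamma_j$ appears twice in $G'$, so (12) gives

$$\operatorname{mmse}(G'|w,M_t,M_{t'},U)\ge2N(t'-t)\Big(1-\frac{bL}{\ln r}-2\epsilon-o(1)\Big).$$

Substitute this in (13), and use $2N=(1-o(1))d^2$ and the value of $\tau$. □

**THEOREM 4.3.** (Lower bound below $S_0$) *The lower bound in Theorem 1.1(a) holds.*

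PROOF. The case $b=1$ is trivial, so let $b<1$. Cut the stream at the times $t_l=m\lfloor(1+\epsilon)^l\rfloor$, for all $l$ with $n^b\le(1+\epsilon)^l\le T/m$. Uniformly over consecutive cuts,

$$\frac{t_{l+1}-t_l}{t_{l+1}}=\frac\epsilon{1+\epsilon}+o(1),\qquad \ln\frac{t_{l+1}-t_l}m=\alpha_lL+O(1),\qquad \alpha_l=\frac{l\ln(1+\epsilon)}L.$$

The $\alpha_l$ form a grid from $b+o(1)$ to $1-o(1)$ with spacing $\ln(1+\epsilon)/L$. Apply Lemma 3.3 to the increments of $s_t$, and discard the terms before the first cut and after the last. Lemma 4.2 bounds the remaining terms by a Riemann sum, giving

$$\Lambda\ge d^2L\,\frac{\epsilon}{(1+\epsilon)\ln(1+\epsilon)}\big(\gamma(b)-4\epsilon-o(1)\big).$$

Since $\epsilon$ is arbitrary, $\Lambda\ge(\gamma(b)-o(1))d^2L$. Lemma 4.1 and $T=nd$ give $\mathbb E\Delta\ge(\gamma(b)-o(1))L/(2n^2)$. □

### 4.2 Above the threshold

Let $b\ge1$. The error $O(d)$ in Lemma 4.1 is now too large, so we relate the gap directly to the Gram matrix. Put $r=\lfloor T/(2m)\rfloor$ and $t=rm$.

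**LEMMA 4.4.** (Gap and Gram matrix) *Up to a negligible additive term, $\operatorname{mmse}(G_t|w,M_t)\le CT^3\,\mathbb E\Delta$.*

PROOF. Given $(w,M_t)$, draw an independent copy of the first $t$ points. Append the same last $T-t$ points, and mark quantities of this second stream by $\circ$. Both streams have law (2) and produce the same $\hat w$.

Outside an event of negligible probability, $G_T-G_t\succeq TI/4$ and $G_T,G_T^\circ\preceq2TI$. These conditions depend only on the inputs. Under them, (3) gives $\Delta+\Delta^\circ\ge\|w^{*\circ}-w^*\|^2/16$. It also gives

$$G_T^\circ(w^{*\circ}-w^*)=(s_t^\circ-s_t)-(G_t^\circ-G_t)G_T^{-1}s_T. \tag{14}$$

The left side of (14) has squared norm at most $64T^2(\Delta+\Delta^\circ)$.

Given $w$, both prefixes and all inputs, $s_T$ has covariance $G_T-G_t$. So the right side of (14) has conditional second moment at least

$$\big\|(G_t^\circ-G_t)G_T^{-1}(G_T-G_t)^{1/2}\big\|_F^2\ge\frac{\|G_t^\circ-G_t\|_F^2}{16T}.$$

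Take expectations and use $\mathbb E\|G_t^\circ-G_t\|_F^2=2\operatorname{mmse}(G_t|w,M_t)$. By Cauchy–Schwarz, the exceptional event contributes negligibly to this last expectation. □

**THEOREM 4.5.** (Lower bound above $S_0$) *The lower bound in Theorem 1.1(b) holds.*

PROOF. Use the chain with $Q_0=w$ and $O_j=M_{jm}$, and let

$$\rho=\frac1{tN}\operatorname{mmse}\Big(\sum_j\Gamma_j\,\Big|\,Q_r\Big).$$

We bound $\rho$ in two ways. First, Corollary 3.2(a) and (12) give

$$\rho\ge1-2\epsilon-\frac{2(\mu-\bar h+N)}{N(\ln r-2)}. \tag{15}$$

Second, $\Gamma_j$ is independent of $Q_{j-1}$, so $\mathsf I(\Gamma_j;Q_{j-1},Q_j)\le h_j$. Lemma 3.3, (11) and Jensen's inequality give

$$\rho\ge\frac1{2r}\sum_je^{-2h_j/N}\ge\frac12e^{-2\bar h/N}. \tag{16}$$

Suppose that $\rho\le\epsilon$. Since $\ln r=L+O(1)$, inequality (15) implies $2\bar h/N\le(b-1+3\epsilon+o(1))L$. Combining this with (16), we have in all cases

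$$\rho\ge\min\big(\epsilon,\ n^{1-b-3\epsilon-o(1)}\big).$$

The coordinates of $\sum_j\Gamma_j$ are entries of $G_t$. Lemma 4.4 therefore gives $\mathbb E\Delta\ge c\rho/n^2$, up to a negligible term. Since $\epsilon$ is arbitrary, $\mathbb E\Delta\ge n^{-1-b-o(1)}$. □

Theorems 2.3, 4.3 and 4.5 together prove Theorem 1.1.

## 5. CONCLUSION

For the Gaussian model (2), with $d$ and $T/d$ both large, we have found how far the constraint idea behind CSGD can be taken. Storing more normal equations improves the constant in the gap along the curve $1-b+b\ln b$. The exponent improves only after the memory exceeds $\frac{d^2}4\log_2(T/d)$ bits. No one-pass algorithm has a better constant below this threshold or a better exponent above it. Our analysis leaves open the tradeoff at these budgets for an unknown covariance or non-Gaussian inputs, and the subpolynomial factors at and above the threshold.
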